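# Littlestone Dimension Characterizes Learning by Strict Saddle Empirical Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gonen and Shalev-Shwartz proved a dimension-free sample complexity bound for empirical risk minimization (ERM) when the empirical risk is strict saddle. We determine which classification problems this bound can reach if the loss, the parameterization and the dimension may be chosen freely. For a class of Littlestone dimension $L$, every choice requires $\Omega(L/\epsilon^2)$ examples. Conversely, on any finite domain we construct a smooth loss for which $O(L/\epsilon^3)$ examples suffice and whose empirical risk has a single critical point. At constant accuracy the answer is therefore $\Theta(L)$ for every class. The analogous assumption on the expected risk is far more restrictive: for a class with $L\le2$, its parameters must grow polynomially with the size of the domain, in every dimension.

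## 1 Introduction

A function is strict saddle if its local minima are global and every point has a large gradient, has a direction of negative curvature, or lies in a strongly convex region around a minimum (Ge et al., 2015; Sun et al., 2015). Gonen and Shalev-Shwartz (2017) gave two sample complexity bounds for such problems. The first assumes that the empirical risk is strict saddle and does not depend on the dimension. The second assumes that the expected risk is strict saddle. They applied these bounds to PCA and ICA and suggested that further problems could be handled in the same way.

The bounds depend on the parameters of a loss function, and the loss is the learner's choice. A poor bound for one loss might be repaired by adding variables, smoothing or regularizing. To understand how far the results can be improved, one has to consider all formulations of a learning problem at once.

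We do so for distribution-free binary classification. The best guarantee available from the first bound is governed by the Littlestone dimension, which can be arbitrarily larger than the VC dimension. The second bound cannot be controlled by either quantity.

## 2 Our contribution

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$. We let the learner attach an independent uniform tag $r\in[m]$ to each labeled point, so that an example is $z=(x,y,r)\in\mathcal Z$. The learner chooses $m$, and $m=1$ is allowed. A finitely supported distribution $\mathcal D$ over such examples is *realizable* if some $h\in\mathcal H$ satisfies $y=h(x)$ almost surely.

A *surrogate loss* is a function $f:\mathbb R^d\times\mathcal Z\to\mathbb R$, together with arbitrary classifiers $h_w$, such that
$$f(w,(x,y,r))\ge \mathbf 1[h_w(x)\ne y].$$
We impose the assumptions of Gonen and Shalev-Shwartz on every $f(\cdot,z)$:

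**(A1)** It is $\rho$-Lipschitz.

**(A2)** It is twice continuously differentiable, and its Hessian has operator norm at most $\beta_1$.

**(A3)** Its Hessian is $\beta_2$-Lipschitz.

We write $F(w)=\mathbb E_{z\sim\mathcal D}f(w,z)$ for the expected risk and $\hat F=\hat F_S$ for the empirical risk of a sample $S\sim\mathcal D^n$.

When $\hat F$ is $(\alpha,\gamma,\tau)$-strict saddle with high probability, Gonen and Shalev-Shwartz bound the sample complexity of ERM by $\max\{\beta_1/\gamma,\ \rho/\tau,\ 2\rho^2/(\alpha\epsilon)\}$. The next definition collects what is needed to apply this bound to $\mathcal H$. We double the first two terms because we replace examples where they delete them.

**Definition 1.** A surrogate loss is an *$\epsilon$-formulation of $\mathcal H$ with sample size $n$* if there are $\alpha,\gamma,\tau>0$ such that, for every realizable $\mathcal D$:

**(F1)** $\inf_wF(w)\le\epsilon$.

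**(F2)** With probability at least $1-\frac1{100n}$, the function $\hat F$ is $(\alpha,\gamma,\tau)$-strict saddle.

**(F3)** $n>2\max\{\beta_1/\gamma,\ \rho/\tau,\ \rho^2/(\alpha\epsilon)\}$.

Let $n^\star(\mathcal H,\epsilon)$ be the least such $n$ over all formulations, and let $L$ be the Littlestone dimension of $\mathcal H$. Our first result limits every formulation.

**Theorem 1.** For every class $\mathcal H$ and every $\epsilon\le1/100$,
$$n^\star(\mathcal H,\epsilon)\ge\frac{L-1}{144\,\epsilon^2}.$$
In particular, no formulation exists if $L=\infty$.

Our main result shows that this dependence on the class is attained.

**Theorem 2.** There is an absolute constant $C$ such that, for every class on a finite domain with $L\ge1$ and every $\epsilon\in(0,1)$,
$$n^\star(\mathcal H,\epsilon)\le \frac{CL}{\epsilon^3}.$$
In the formulation that attains this bound, $\hat F$ has exactly one critical point whenever the $n$ tagged examples are distinct. The ratios $\rho^2/\alpha$, $\rho/\tau$ and $\beta_1/\alpha$ are all $O(n)$.

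Nothing similar holds for the expected risk. For a prime $q$, let $\mathcal X=\mathbb F_q^2\cup\{*\}$. Let $\mathrm{Lines}_q$ consist of the $q^2$ classifiers that equal $+1$ exactly on a non-vertical line. Two positive points determine the line, so this class has $L\le2$.

**Theorem 3.** Let $f$ be a surrogate loss in any dimension. Suppose that for every distribution realizable by $\mathrm{Lines}_q$, the expected risk is $(\alpha,\gamma,\tau)$-strict saddle and has minimum at most $1/8$. Then
$$\max\left\{\frac{\beta_1}{\alpha}\cdot\frac\rho\tau,\ \frac\rho{\sqrt\alpha}\right\}=\Omega(q^{1/3}).$$

**Remark 1.** Theorems 1 and 2 differ by a factor of $1/\epsilon$, which we have not closed. The construction uses tags, and it is not computationally efficient: its dimension is $200n^3|\mathcal X|$. Both lower bounds hold with or without tags.

**Remark 2.** Theorem 1 is tight in both parameters for $\mathcal H=\{\pm1\}^L$ with $L\ge2$. Take $B=15L/\epsilon$ and
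$$f(w,(x,y))=\phi(yw_x)+3\left(\sqrt{B^2+\|w\|^2}-B\right),$$
where $\phi$ is the smooth hinge of Section 5.2. Then $\rho=4$, and $F(3h)\le\epsilon$ for the target $h$. The gradient of $\hat F$ has norm above $1$ when $\|w\|\ge B$, and $\hat F$ is $\Omega(1/B)$-strongly convex on $\|w\|\le5B$. Hence $n=O(L/\epsilon^2)$ suffices.

### 2.1 Applications

#### 2.1.1 Thresholds and halfspaces

Thresholds on $2^k$ points have VC dimension $1$ and Littlestone dimension $k$. At any fixed accuracy $\epsilon\le1/100$, their best formulation needs $\Theta(k)$ examples. Thresholds on the real line have no formulation at any sample size. The same is then true of every class that contains them, including halfspaces with no margin assumption.

#### 2.1.2 Parities and lines

Parities on $k$ bits have $L=k$, so they have a formulation with $O(k/\epsilon^3)$ examples and a single critical point.

The class $\mathrm{Lines}_q$ has a formulation with $O(1/\epsilon^3)$ examples, in which the ratios appearing in Theorem 3 are bounded independently of $q$. The gap between the two hypotheses of Gonen and Shalev-Shwartz is therefore unbounded, even after optimizing over the loss.

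### 2.2 Our approach

For Theorem 1, we gradually overwrite a sample with examples from a Littlestone tree, keeping it i.i.d. at every fixed time. A minimizer moves slowly along this path. Each level of the tree then raises the minimal total loss by $\Omega(1/\epsilon)$ in expectation, while (F1) keeps the expected total below $\epsilon n$.

For Theorem 2, the parameter $w$ describes a guess of the sample. The loss has two terms, both minimized by the correct guess. One is a weak convex term that records the examples. The other is a tangent plane of a concave potential, obtained from regularized least squares over $\mathcal H$. The second term is non-convex, and its gradient can be much larger than that of the first. The main step is to show that it nevertheless cannot cancel that gradient.

For Theorem 3, we deform one fixed distribution into $q^2$ different ones and show that a single path follows a minimizer for most of them.

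## 3 Preliminaries

Throughout, $C$ denotes an absolute constant that may change between occurrences. The norm $\|\cdot\|$ is the Euclidean or operator norm. Products, quotients and scalar functions of vectors are taken coordinatewise.

### 3.1 Strict saddle functions

We work in the unconstrained setting.

**Definition 2.** A $C^2$ function $F:\mathbb R^d\to\mathbb R$ is *$(\alpha,\gamma,\tau)$-strict saddle* if it attains its minimum, all of its local minima are global, and every $w$ satisfies one of the following:

1. $\|\nabla F(w)\|\ge\tau$.
2. $\lambda_{\min}(\nabla^2F(w))\le-\gamma$.
3. For some $\nu>0$ and some local minimum $w^\star$ with $\|w-w^\star\|\le\nu$, we have $\nabla^2F\succeq\alpha I$ on the ball of radius $2\nu$ around $w^\star$.

In the third case, strong convexity gives
$$\|w-w^\star\|\le\frac{\|\nabla F(w)\|}{\alpha},\qquad F(w)-\min F\le\frac{\|\nabla F(w)\|^2}{2\alpha}.\tag{1}$$

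### 3.2 Littlestone dimension

Consider a complete binary tree whose internal nodes are labeled by points of $\mathcal X$, with the two edges below each node labeled $+1$ and $-1$. The tree is *shattered* if every root-to-leaf path is consistent with some $h\in\mathcal H$. The Littlestone dimension is the largest depth of a shattered tree (Littlestone, 1988).

We use the following bound on the sequential Rademacher complexity.

**Theorem 4 (Alon et al., 2021).** There is an absolute constant $C_0\ge1$ with the following property. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs, and let each $x_i\in\mathcal X$ be a function of $\varepsilon_1,\dots,\varepsilon_{i-1}$. Then for every $k$,
$$\mathbb E\max_{h\in\mathcal H}\sum_{i=1}^k\varepsilon_ih(x_i)\le C_0\sqrt{Lk}.$$

## 4 Lower Bound for Strict Saddle Empirical Risks

Fix an $\epsilon$-formulation with sample size $n$. Call a sample *good* if its empirical risk is $(\alpha,\gamma,\tau)$-strict saddle. The first lemma is the stability argument of Gonen and Shalev-Shwartz, stated so that minimizers need not be unique.

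**Lemma 1.** Let $w$ minimize $\hat F_S$, and let $S'$ be a good sample obtained from $S$ by replacing one example. Then $\hat F_{S'}$ has a minimizer $w'$ with $|f(w,z)-f(w',z)|\le\epsilon$ for all $z$.

*Proof.* By the optimality of $w$ and (F3),
$$\|\nabla\hat F_{S'}(w)\|\le2\rho/n<\tau,\qquad\lambda_{\min}(\nabla^2\hat F_{S'}(w))\ge-2\beta_1/n>-\gamma.$$
So the third case of Definition 2 applies. By (1), a minimizer $w'$ lies within distance $2\rho/(\alpha n)$ of $w$. The losses at the two points differ by at most $2\rho^2/(\alpha n)\le\epsilon$. ∎

**Lemma 2.** Let $k$ and $M$ be positive integers with $k\le1/(2\epsilon)$, $M\le L-1$ and $kM\le n$. Then $kM\le36\epsilon n$.

*Proof.* **First step (the process).** We will choose a deterministic path $(x_0,y_0),\dots,(x_M,y_M)$ in a shattered tree, with $y_0=1$. At time $0$ the sample consists of $n$ independently tagged copies of $(x_0,y_0)$.

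Split the time interval $[0,T]$, where $T=kM$, into $M$ phases of length $k$. Run a Poisson clock of rate $1$. At each ring in phase $j$, overwrite a uniformly random position by $(x_j,y_j)$ with a fresh tag.

The positions are refreshed by independent Poisson clocks. Hence, at each fixed time $s$, the sample $S_s$ is i.i.d. from a realizable distribution. Writing $V(S)=n\inf_w\hat F_S(w)$, we get from (F1) that
$$\mathbb E\,V(S_s)\le\epsilon n.\tag{2}$$

**Second step (all samples are good).** Let $\mathcal E_s$ be the event that all samples up to time $s\le T$ are good. To bound its probability, continue the process for one unit of time beyond $s$ with the current labeled point.

The expected time spent in bad samples is at most $(s+1)/(100n)\le0.02$. The first bad sample, if there is one, survives for a full unit of time with probability at least $1/e$. Therefore
$$\Pr[\mathcal E_s^c]\le0.02e<0.06.$$
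As long as all samples are good, we use Lemma 1 to maintain a minimizer $w$.

**Third step (the labels).** At the start of phase $j$, choose $y_j$ so that, with probability at least $0.47$, all samples so far are good and $h_w(x_j)\ne y_j$. This choice depends only on the law of the process so far.

Independently of the past, the phase contains at least $k$ rings with probability at least $1/2$. Thus, with probability at least $0.47/2-0.06>1/6$, the event $\mathcal E_T$ holds, the phase begins with a mistake, and it contains at least $k$ rings.

Suppose this happens. At the start of the phase, the loss on $(x_j,y_j,r)$ is at least $1$ for every tag $r$. By Lemma 1, it is still at least $1-k\epsilon\ge1/2$ after each of the first $k$ rings.

**Fourth step (accounting).** Suppose a ring replaces $z^-$ by $z^+$ and changes $(S,w)$ into $(S',w')$. Evaluating $\hat F_S$ at $w'$ gives $V(S)\le V(S')-f(w',z^+)+f(w',z^-)$. Hence
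$$f(w',z^+)\le V(S')-V(S)+f(w,z^-)+\epsilon.$$
Sum this over all rings, multiply by the indicator of $\mathcal E_T$ and take expectations. All losses are nonnegative, so by the third step the left side is at least $kM/12$.

On the right side, the differences of $V$ telescope. Also, $z^-$ is a uniformly random element of $S$, so the conditional mean of $f(w,z^-)$ is $V(S)/n$ whenever $w$ is defined. By (2), the right side is at most $\epsilon n+\epsilon T+\epsilon T\le3\epsilon n$. ∎

*Proof of Theorem 1.* We may assume that $2\le L<\infty$, since for $L=\infty$ the argument applies to every finite depth. Let $k_0=\lfloor1/(2\epsilon)\rfloor\ge1/(4\epsilon)$.

Suppose that $k_0(L-1)>n$. Then Lemma 2 applies with $k=\min\{k_0,n\}$ and $M=\lfloor n/k\rfloor$. It gives $n/2\le36\epsilon n$, which is false.

Hence $k_0(L-1)\le n$. Lemma 2 now gives $k_0(L-1)\le36\epsilon n$. ∎

## 5 A Strict Saddle Empirical Risk for Every Littlestone Class

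In this section we prove Theorem 2. Set
$$a=\frac\epsilon{100},\qquad\kappa=c\,a^2,\qquad n=\left\lceil\frac{C_1L}{\kappa\epsilon}\right\rceil,\qquad m=100n^3,\qquad d=|\mathcal Z|.$$
Here $c$ is a sufficiently small absolute constant and $C_1$ is a sufficiently large one. The constants denoted by $C$ do not depend on $c$ or $C_1$. Coordinates of $\mathbb R^d$ are indexed by examples $z=(x,y,r)$, and $e_z$ is the corresponding basis vector.

### 5.1 A concave potential

For a vector of weights $t\in(0,\infty)^{\mathcal Z}$, define
$$N_t(b)=\min\left\{\sqrt\kappa\,\|b\|_1,\ \|b/\sqrt t\,\|\right\}.$$
For a concave function $W$ with $H=-\nabla^2W(t)$, define the seminorms
$$\|b\|_H=\sqrt{b^\top Hb},\qquad[b]=\|b\|_H+\sup_{\|\zeta\|\le1}\|\zeta b\|_H.$$

**Lemma 3.** There is a concave $C^\infty$ function $W$ on $(0,\infty)^{\mathcal Z}$ with the following properties at every $t$.

- **(a)** $W(t)\ge\langle\nabla W(t),t\rangle$, and there is a classifier $h^t$ with $\partial_zW(t)\ge\mathbf 1[h^t(x)\ne y]$ for all $z$.
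- **(b)** $W(t)\le CL/\kappa+8\sum_{z:\,h(x)\ne y}t_z$ for every $h\in\mathcal H$.
- **(c)** $\|b\|_H\le CN_t(b)$ for all $b$, and $\|t\|_H^2\le CL/\kappa$.
- **(d)** $|\nabla^3W(t)[\zeta t,b,b']|\le C\,\|\zeta\|\,N_t(b)\,[b']$ for all $\zeta,b,b'$.

The function $W(t)$ is a smoothed value of a regularized least squares problem in which example $z$ has weight $t_z$. The proof is in Appendices A and B. We record two consequences of (c):
$$\|Hb\|_\infty\le C\sqrt\kappa\,\|b\|_H,\qquad[b]\le C\sqrt\kappa\,\|b\|_1.\tag{3}$$

### 5.2 The loss

Fix a smooth nondecreasing function that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$, and let $\sigma$ be its fourth power. Then $0\le\sigma'\le C\sigma^{3/4}$.

Fix also a smooth convex function $\phi$ with $\phi'=-1$ on $(-\infty,2]$ and $\phi=0$ on $[3,\infty)$.

For $w\in\mathbb R^d$, let $t=t(w)=\sigma(w)+\frac1d\mathbf 1$. For $\theta\in\mathbb R^d$, define
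$$G_\theta(w)=W(t)+\langle\nabla W(t),\theta-\sigma(w)\rangle,$$
$$A_\theta(w)=n\sqrt{n^2+\|w\|^2}-n^2+\sum_z\theta_z\phi(w_z).$$
The loss and the classifier are
$$f(w,z)=\frac1n\Big(G_{ne_z}(w)+a\,A_{ne_z}(w)\Big),\qquad h_w=h^{t(w)}.$$

Both $G_\theta$ and $A_\theta$ are affine in $\theta$. Therefore $G_\theta+aA_\theta$ equals $n\hat F$ when $\theta$ is the vector of sample counts. It equals $nF$ when $\theta_z=n\mathcal D(z)$.

**Lemma 4.** Let $\delta=\sigma(w)-\theta$ and $\Sigma=\operatorname{diag}(\sigma'(w))$. Then $\nabla G_\theta=\Sigma H\delta$, and
$$\|\nabla G_\theta\|\le C[\delta],\qquad0\preceq\Sigma H\Sigma\preceq CI,\qquad\|\nabla^2G_\theta-\Sigma H\Sigma\|\le C[\delta].$$

*Proof.* Differentiation gives the formula for the gradient and
$$v^\top\nabla^2G_\theta\,v=\|\Sigma v\|_H^2+\sum_z\sigma''(w_z)(H\delta)_zv_z^2-\nabla^3W(t)[\Sigma v,\Sigma v,\delta].$$
Since $\sigma'(w_z)\le Ct_z^{3/4}$ and $t_z\le2$, property (c) gives $\|\Sigma v\|_H\le C\|v\|$. This proves the first two bounds. By (3), the middle term above has absolute value at most $C[\delta]\|v\|^2$.

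For the last term, write $v=\sum_{j\ge0}v^j$, where $v^j$ is supported on $\{z:2^{-j}<t_z\le2^{1-j}\}$. Then
$$\|\Sigma v^j/t\|\le C2^{j/4}\|v^j\|,\qquad N_t(\Sigma v^j)\le C2^{-j/4}\|v^j\|.$$
For $j\le j'$, apply (d) with $\zeta=\Sigma v^j/t$ and $b=\Sigma v^{j'}$. Since $\nabla^3W$ is symmetric, we obtain for all $j,j'$ that
$$\left|\nabla^3W(t)[\Sigma v^j,\Sigma v^{j'},\delta]\right|\le C\,2^{-|j-j'|/4}\,\|v^j\|\,\|v^{j'}\|\,[\delta].$$
The sum over $j$ and $j'$ is at most $C[\delta]\|v\|^2$. ∎

**Lemma 5.** The function $f$ is a surrogate loss with $\rho=3a$, $\beta_1=Ca$ and finite $\beta_2$. Moreover, $\|\nabla G_{ne_z}\|\le Cn\sqrt\kappa$ everywhere.

*Proof.* By (a) we have $\nabla W\ge0$. Since $\sigma(w)\le t$, property (a) also gives $G_{ne_z}\ge n\,\partial_zW(t)$. As $A_{ne_z}\ge0$, the loss dominates the error of $h_w$.

Next we bound $[\sigma(w)]$. By (c),
$$\|\sigma(w)\|_H\le\|t\|_H+C\sqrt\kappa\le C\sqrt{L/\kappa},\qquad\|\zeta\sigma(w)\|_H\le C\|\zeta\|.$$
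Since $n\ge L/\kappa$, these bounds and (3) give $[\sigma(w)-ne_z]\le Cn\sqrt\kappa$. By Lemma 4, the gradient and Hessian of $G_{ne_z}$ have norm at most $Cn\sqrt\kappa$.

The gradient and Hessian of $A_{ne_z}$ have norm at most $2n$ and $Cn$, respectively. This yields the stated $\rho$ and $\beta_1$ when $c$ is small.

Finally, $t$ ranges over a compact subset of $(0,\infty)^{\mathcal Z}$, so the third derivatives of $G_{ne_z}$ are bounded. Those of $A_{ne_z}$ are bounded as well. ∎

### 5.3 The landscape

Suppose that the $n$ examples are distinct, so that the count vector $\theta$ lies in $\{0,1\}^d$. Write
$$G=G_\theta,\qquad A=A_\theta,\qquad\Psi=n\hat F=G+aA.$$
With $\mu=n/\sqrt{n^2+\|w\|^2}$, we have
$$\partial_zA=\mu w_z+\theta_z\phi'(w_z),\qquad\nabla^2A\succeq\mu^3I.$$
In particular, $\nabla^2A\succeq I/3$ on $\|w\|\le n$.

Let $\hat w=\sqrt{n/(n-1)}\;\theta$. Substitution shows that $\nabla A(\hat w)=0$ and $\sigma(\hat w)=\theta$. By the concavity of $W$,
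$$G(w)\ge W\!\left(\theta+\tfrac1d\mathbf 1\right)=G(\hat w)\qquad\text{for all }w.$$
Thus $\hat w$ is a global minimizer of $\Psi$. The next lemma is the central step.

**Lemma 6.** If $\|\nabla\Psi(w)\|<7a$, then $\|w-\hat w\|\le42$.

*Proof.* **First step (large $w$).** Suppose that $\|w\|\ge n/2$. Then $\|\nabla A\|\ge n/\sqrt5-\sqrt n\ge n/3$. Since $G$ is an average of the functions $G_{ne_z}$, Lemma 5 gives $\|\nabla G\|\le Cn\sqrt\kappa\le an/6$. Hence $\|\nabla\Psi\|\ge an/6>7a$.

So $\|w\|<n/2$, and therefore $3/4\le\mu\le1$.

**Second step (signs).** Let $J=\{z:\delta_z\ne0\}$.

- If $\delta_z>0$, then $\theta_z=0$ and $w_z>1/3$, so $\partial_zA\ge1/4$.
- If $\delta_z<0$, then $\theta_z=1$ and $w_z<2/3$, so $\partial_zA\le-1/3$.
- If $z\notin J$, then $\sigma(w_z)\in\{0,1\}$, so $\sigma'(w_z)=0$ and $\partial_zG=0$.

**Third step (no cancellation).** Let $J_+=\{z:(H\delta)_z\,\delta_z>0\}$. For $z\in J_+$, the derivative $\partial_zG=\sigma'(w_z)(H\delta)_z$ either vanishes or has the sign of $\partial_zA$. Hence $|\partial_z\Psi|\ge a/4$ on $J_+$, which implies $|J_+|\le28^2$.

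Using $|\delta_z|\le1$ and (3), we get
$$\|\delta\|_H^2=\sum_z(H\delta)_z\,\delta_z\le28^2\,\|H\delta\|_\infty\le C\sqrt\kappa\,\|\delta\|_H.$$
It follows that $\|\delta\|_H\le C\sqrt\kappa$. A second use of (3) gives $\|H\delta\|_\infty\le C\kappa$.

Consequently $|\partial_zG|\le a/8$ for every $z$. By the second step, $|\partial_zG|\le\frac a2|\partial_zA|$ both on and off $J$. Therefore
$$\|\nabla A(w)\|\le\frac2a\,\|\nabla\Psi(w)\|<14.$$
Since $A$ is $1/3$-strongly convex on $\|w\|\le n$, we conclude that $\|w-\hat w\|\le42$. ∎

**Lemma 7.** If $\|w-\hat w\|\le84$, then $\nabla^2\Psi(w)\succeq\frac a4I$.

*Proof.* A coordinate with $\delta_z\ne0$ satisfies $|w_z-\hat w_z|\ge1/3$. Hence $\|\delta\|_1\le252^2$, and (3) gives $[\delta]\le C\sqrt\kappa$. Since $\|w\|\le n$, Lemma 4 yields
$$\nabla^2\Psi\succeq\left(\frac a3-C\sqrt\kappa\right)I\succeq\frac a4I.\qquad∎$$

### 5.4 The approximation error

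**Lemma 8.** For every realizable $\mathcal D$, we have $\inf F\le\epsilon$.

*Proof.* Let $\bar\theta_z=n\mathcal D(z)$, which is at most $n/m\le1$. Draw $w\in\{0,1\}^d$ with independent coordinates of mean $\bar\theta_z$. Then $\sigma(w)=w$. The support of $w$ is consistent with the target, so (b) gives $W(t)\le CL/\kappa+8$.

By (c) we have $H_{zz}\le C\kappa$. Hence
$$\mathbb E\big[\partial_zW(t)\,(\bar\theta_z-w_z)\big]=\bar\theta_z(1-\bar\theta_z)\,\mathbb E\big[\partial_zW|_{w_z=0}-\partial_zW|_{w_z=1}\big]\le C\kappa\bar\theta_z.$$
Also $\mathbb EA_{\bar\theta}(w)\le\frac12\mathbb E\|w\|^2+3n\le4n$. Altogether,
$$\mathbb EF(w)\le\frac{CL}{\kappa n}+C\kappa+4a\le\epsilon.\qquad∎$$

*Proof of Theorem 2.* Take $\tau=7a/n$, $\alpha=a/(4n)$ and $\gamma=\beta_1$. Condition (F1) is Lemma 8.

The tags are distinct except with probability at most $n^2/m=1/(100n)$. When the examples are distinct, Lemmas 6 and 7 show that every point with $\|\nabla\hat F\|<\tau$ satisfies the third case of Definition 2, with $w^\star=\hat w$ and $\nu=42$. They also show that $\hat w$ is the only critical point. This proves (F2).

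For (F3), we compute
$$\frac{2\beta_1}\gamma=2,\qquad\frac{2\rho}\tau=\frac{6n}7,\qquad\frac{2\rho^2}{\alpha\epsilon}=0.72\,n.$$
Finally, $\beta_1/\alpha=O(n)$ and $n=O(L/\epsilon^3)$. ∎

## 6 Lower Bound for Strict Saddle Expected Risks

In this section we prove Theorem 3. Let $\mathcal D_0$ be concentrated on $(*,-1)$. For a non-vertical line $\ell$, let $\mathcal D_\ell$ put half of its mass uniformly on $\ell$ with label $+1$, and half uniformly on $\mathbb F_q^2\setminus\ell$ with label $-1$.

For $\lambda\in[0,1]$, the mixture $(1-\lambda)\mathcal D_0+\lambda\mathcal D_\ell$ is realizable. We denote its expected risk by $F_{\ell,\lambda}$.

**Lemma 9.** For every $w$ and $\lambda$ there is a vector $v$ such that, for a uniformly random $\ell$,
$$\mathbb E_\ell\|\nabla F_{\ell,\lambda}(w)-v\|^2\le\rho^2/q.$$

*Proof.* Let $u_\pm(x)=\mathbb E_r\nabla f(w,(x,\pm1,r))$. Up to a vector that does not depend on $\ell$, the gradient $\nabla F_{\ell,\lambda}(w)$ is the average over $x\in\ell$ of
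$$\frac\lambda2\left(u_+(x)-\frac{u_-(x)}{q-1}\right).$$
These vectors have norm at most $\rho$. The $q$ points of a random line, indexed by their first coordinate, are pairwise independent. So the average has variance at most $\rho^2/q$. ∎

*Proof of Theorem 3.* Set
$$\eta=\min\left\{\frac{\alpha\tau}{8\beta_1},\ \frac{\sqrt\alpha}2\right\},\qquad M=\left\lceil\frac{2\rho}\eta\right\rceil.$$
Since $\alpha\le\beta_1$, we have $\eta\le\tau/8$. It suffices to prove that $M\rho^2/(q\eta^2)>1/4$, as this gives $\rho/\eta=\Omega(q^{1/3})$. Suppose otherwise.

Say that $w$ *tracks* $\ell$ at $\lambda$ if $\|\nabla F_{\ell,\lambda}(w)\|\le\eta$ and $\nabla^2F_{\ell,\lambda}(w)\succeq\alpha I$. A minimizer $w_0$ of the risk under $\mathcal D_0$ tracks every line at $0$.

Suppose that $w_j$ tracks a nonempty set of lines $\mathcal L_j$ at $j/M$. Let $B$ be the ball of radius $\tau/(2\beta_1)$ around $w_j$. For $\ell\in\mathcal L_j$ and $(w,\lambda)\in B\times[j/M,(j+1)/M]$,
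$$\|\nabla F_{\ell,\lambda}(w)\|\le\eta+\frac{2\rho}M+\frac\tau2<\tau.$$
By Definition 2, the smallest eigenvalue of the Hessian avoids $(-\gamma,\alpha)$ on this connected set. It is at least $\alpha$ at $(w_j,j/M)$, so it is at least $\alpha$ throughout.

Consider the average of $F_{\ell,(j+1)/M}$ over $\ell\in\mathcal L_j$. It is $\alpha$-strongly convex on $B$, and its gradient at $w_j$ has norm at most $2\eta$. The radius of $B$ is at least $4\eta/\alpha$, so this average has a critical point $w_{j+1}\in B$.

The gradients at $w_{j+1}$ sum to zero over $\mathcal L_j$. Hence, with $v$ as in Lemma 9,
$$\sum_{\ell\in\mathcal L_j}\|\nabla F_{\ell,(j+1)/M}(w_{j+1})\|^2\le\sum_{\ell\in\mathcal L_j}\|\nabla F_{\ell,(j+1)/M}(w_{j+1})-v\|^2\le q\rho^2.$$
So at most a fraction $\rho^2/(q\eta^2)$ of all $q^2$ lines cease to be tracked in this step.

After $M$ steps, $w_M$ tracks at least three quarters of the lines at $\lambda=1$. For each of them, (1) gives
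$$F_{\ell,1}(w_M)\le\frac18+\frac{\eta^2}{2\alpha}\le\frac14.$$
The error of $h_{w_M}$ under $\mathcal D_\ell$, averaged over all lines, is therefore at most $\frac34\cdot\frac14+\frac14<\frac12$.

But under the average of the distributions $\mathcal D_\ell$, the label is uniform and independent of the point. Every classifier has average error exactly $1/2$, a contradiction. ∎

## 7 Related Work

### 7.1 Generalization for benign landscapes

Charles and Papailiopoulos (2018) proved stability bounds under the Polyak–Łojasiewicz and quadratic growth conditions. Mei et al. (2018) transferred the landscape of the expected risk to the empirical risk, and Wang et al. (2026) showed that this transfer can fail for nonsmooth losses. These works analyze a given loss, whereas our results range over all losses. Our separation also goes in the opposite direction, since it is the empirical risk that is benign.

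### 7.2 Stability and online learning

The closest earlier result is due to Ross and Bagnell (2011). They showed that a binary class has finite Littlestone dimension if and only if it has a possibly randomized regularized ERM that is uniformly leave-one-out stable.

The qualitative content of Theorem 1 is in line with their result, and our accounting step is a form of the be-the-leader argument (Kalai and Vempala, 2005). Theorem 1 adds a quantitative bound under a hypothesis that concerns only most i.i.d. samples of one size.

In the other direction, their result does not provide a loss that is Lipschitz in the Euclidean norm, nor any control of its landscape. These requirements are the subject of Theorem 2. Theorem 3 shows that, for the expected risk, they do not follow from online learnability.

Dagan and Feldman (2020) showed that $\tilde\Theta(\mathrm{VC}/\epsilon^2)$ examples are necessary and sufficient for an arbitrary algorithm to have error and uniform stability $\epsilon$. The dependence on $L$ in Theorem 1 is thus not a cost of stability alone.

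### 7.3 Regularizers and scoring rules

The regularizer in Appendix A is built by the martingale method of Pisier (1975), which Srebro et al. (2011) brought to online learning. We include the proof to obtain linear dependence on $L$ from Theorem 4. The use of tangent planes to reward a correct guess is Savage's (1971) representation of proper scoring rules.

### 7.4 Lower bounds for gradient methods

Feldman et al. (2017) used statistical queries to rule out convex formulations of learning problems. Shalev-Shwartz et al. (2017) bounded the variance of the gradient over targets, and Lemma 9 is an estimate of that kind.

Such estimates do not by themselves rule out strict saddle risks in unbounded dimension, because the Hessian at a saddle may reveal the target. Our proof avoids saddles by deforming the distribution. Lines over $\mathbb F_q$ were used by Feldman and Xiao (2015) to separate pure private learning from online learning.

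## Appendix A: A Strongly Convex Regularizer

Let $K\subseteq[-1,1]^{\mathcal X}$ be the convex hull of $\mathcal H$.

**Lemma 10.** There is a lower semicontinuous function $R:K\to[0,CL/\kappa]$ that is $(1/\kappa)$-strongly convex with respect to $\|\cdot\|_\infty$.

*Proof.* Let $\Phi_0(v)=\max_{h\in\mathcal H}\langle h,v\rangle$. A *walk* is a process $Y_j=\sum_{i\le j}\varepsilon_ie_{x_i}$, with $\varepsilon_i$ and $x_i$ as in Theorem 4. For $0<\eta\le1$, define
$$\Phi_\eta(v)=\sup\ \mathbb E\left[\Phi_0(v+\eta Y_T)-\frac{\eta^2T}2\right],$$
where the supremum is over walks and bounded stopping times $T$. This function is convex, $1$-Lipschitz in $\|\cdot\|_1$, and at least $\Phi_0$.

**First step (an upper bound).** Cut time into blocks of length $k=\lceil4C_0^2L/\eta^2\rceil$. At most $1+T/k$ blocks start before $T$.

Condition on the past at the start of such a block. The increment of the stopped walk over the block is a stopped walk of length at most $k$. By Jensen's inequality and Theorem 4, the conditional mean of $\Phi_0$ at this increment is at most $C_0\sqrt{Lk}$. Since $\Phi_0$ is subadditive,
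$$\eta\,\mathbb E\Phi_0(Y_T)\le\eta C_0\sqrt{Lk}\left(1+\frac{\mathbb ET}k\right)\le CL+\frac{\eta^2\,\mathbb ET}2.$$
Hence $\Phi_0\le\Phi_\eta\le\Phi_0+CL$.

**Second step (smoothness).** Considering walks whose first step is in direction $e_x$ gives
$$\Phi_\eta(v+\eta e_x)+\Phi_\eta(v-\eta e_x)-2\Phi_\eta(v)\le\eta^2.$$
So $\lambda\mapsto\Phi_\eta(v+\lambda e_x)-\lambda^2/2$ is concave on the grid $\eta\mathbb Z$.

By the Arzelà–Ascoli theorem, a subsequence of $(\Phi_{2^{-i}})_i$ converges locally uniformly to a convex function $\Phi$. In the limit, $\lambda\mapsto\Phi(v+\lambda e_x)-\lambda^2/2$ is concave on $\mathbb R$. Thus all partial derivatives of $\Phi$ exist, so $\Phi$ is differentiable, and
$$\Phi(v+\lambda e_x)\le\Phi(v)+\lambda\,\partial_x\Phi(v)+\lambda^2/2.$$
Every vector $b$ is a convex combination of the vectors $\pm\|b\|_1e_x$. By convexity,
$$\Phi(v+b)\le\Phi(v)+\langle\nabla\Phi(v),b\rangle+\|b\|_1^2/2.$$

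**Third step (duality).** By the duality between smoothness and strong convexity, the conjugate $\Phi^*$ is $1$-strongly convex with respect to $\|\cdot\|_\infty$. Since $\Phi_0\le\Phi\le\Phi_0+CL$, it is infinite outside $K$ and takes values in $[-CL,0]$ on $K$. Set $R=(\Phi^*+CL)/\kappa$. ∎

## Appendix B: Proof of Lemma 3

**First step (regularized least squares).** For $p\in K$ and $z=(x,y,r)$, let $s_z(p)=(p(x)-y)^2$. Define
$$W_0(t)=\min_{p\in K}\Big\{R(p)+\sum_zt_zs_z(p)\Big\},$$
and let $p_t$ be the unique minimizer. The function $W_0$ is concave, and $s(p_t)$ is a supergradient at $t$.

Let $t'=t+b$ be another positive vector. Put $\Delta=p_{t'}-p_t$ and
$$D^2=\frac{\|\Delta\|_\infty^2}\kappa+2\sum_zt_z\Delta(x)^2.$$
By strong convexity, the objective with weights $t$ is larger at $p_{t'}$ than at $p_t$ by at least $D^2/2$. The objective with weights $t'$ is minimized at $p_{t'}$. Adding these two inequalities gives
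$$\frac{D^2}2\le\langle b,s(p_t)-s(p_{t'})\rangle\le4\sum_z|b_z|\,|\Delta(x)|\le4N_t(b)\,D.$$
In the last inequality, the two terms of $D^2$ yield the two terms in the definition of $N_t$.

Thus $D\le8N_t(b)$. In particular $t\mapsto s(p_t)$ is Lipschitz, so it is the gradient of $W_0$. The matrix $H_0=-\nabla^2W_0$ exists almost everywhere and satisfies
$$0\le b^\top H_0(t)\,b\le32N_t(b)^2.\tag{4}$$

**Second step (smoothing).** Fix a smooth probability density $\pi$ supported in $[0,\frac12\ln2]$ with $\int\pi'^2/\pi<\infty$. The normalized square of a smooth bump function has this property.

Draw $\eta_0$ and $(\eta_z)_{z\in\mathcal Z}$ independently from $\pi$. Put $\xi_z=\exp(\eta_0+\eta_z)\in[1,2]$ and
$$W(t)=\mathbb E\,W_0(\xi t).$$
The function $W$ is concave. In the coordinates $\ln t$ it is a convolution with a smooth compactly supported kernel, so it is $C^\infty$. By dominated convergence,
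$$\partial_zW(t)=\mathbb E[\xi_zs_z(p_{\xi t})],\qquad b^\top H(t)\,b'=\mathbb E\big[(\xi b)^\top H_0(\xi t)(\xi b')\big].\tag{5}$$

**Third step (properties (a), (b) and (c)).** Let $\bar p=\mathbb E\,p_{\xi t}$ and $h^t=\operatorname{sign}\bar p$, with ties broken arbitrarily. By (5) and Jensen's inequality,
$$\partial_zW(t)\ge(\bar p(x)-y)^2\ge\mathbf 1[h^t(x)\ne y].$$
Moreover,
$$U(t):=W(t)-\langle\nabla W(t),t\rangle=\mathbb E\,R(p_{\xi t})\in[0,CL/\kappa].$$
This proves (a). Substituting $p=h$ in the definition of $W_0$ proves (b).

The first part of (c) follows from (4), (5) and the inequality $N_{\xi t}(\xi b)\le2N_t(b)$.

For the second part, note that $\nabla U=Ht$. Multiplying $t$ by $\exp(\lambda)$ has the same effect on $\xi t$ as shifting $\eta_0$ by $\lambda$. Differentiating the density of $\eta_0$ therefore gives
$$\|t\|_H^2=\frac{d}{d\lambda}\,U(\exp(\lambda)t)\Big|_{\lambda=0}=-\mathbb E\left[\frac{\pi'}{\pi}(\eta_0)\,R(p_{\xi t})\right]\le\frac{CL}\kappa.$$

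**Fourth step (property (d)).** Define
$$\psi(\lambda)=\big(\exp(\lambda\zeta)\,b\big)^\top H\big(\exp(\lambda\zeta)\,t\big)\,\big(\exp(\lambda\zeta)\,b'\big).$$
Let $Q=(\xi b)^\top H_0(\xi t)(\xi b')$. By (5), $\psi(\lambda)$ is the mean of $Q$ after each $\eta_z$ is shifted by $\lambda\zeta_z$. Therefore
$$\psi'(0)=-\mathbb E\Big[Q\sum_z\zeta_z\frac{\pi'}\pi(\eta_z)\Big].$$
The terms of the sum are independent and centered, so the sum has second moment at most $C\|\zeta\|^2$. By (4), (5) and the Cauchy–Schwarz inequality for $H_0$,
$$\mathbb EQ^2\le C\,N_t(b)^2\,\|b'\|_H^2.$$
Hence $|\psi'(0)|\le C\|\zeta\|N_t(b)\|b'\|_H$.

On the other hand, direct differentiation gives
$$\psi'(0)=-\nabla^3W(t)[\zeta t,b,b']+(\zeta b)^\top Hb'+b^\top H(\zeta b').$$
By (c), we have $\|\zeta b\|_H\le C\|\zeta\|N_t(b)$ and $\|b\|_H\le CN_t(b)$. By definition, $\|\zeta b'\|_H\le\|\zeta\|\,[b']$. So each of the last two terms has absolute value at most $C\|\zeta\|N_t(b)[b']$. This proves (d). ∎
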